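# One Seat Away from M♮-Convexity: Strategyproofness and Weak Nonwastefulness Can Force Sequential Dictatorship

Claude

*Autonomous unpublished manuscript*

## Abstract

Under hereditary M♮-convex constraints, a matching mechanism can be strategyproof, fair, and weakly nonwasteful at once. Under general hereditary constraints it cannot, and the known mechanisms that keep the other two properties use a master-list to override colleges' preferences. We show that such overriding can be unavoidable for a constraint that is one seat away from an M♮-convex set.

The market has $n\ge2$ students and at least $2n^2$ regions, each with one rural and one urban college. Each region accepts at most one student, and the urban colleges accept at most one student in total. We characterize all deterministic, strategyproof, and weakly nonwasteful mechanisms for this market: each is a sequential dictatorship until the urban seat is taken. Neither non-bossiness nor Pareto efficiency is assumed. Consequently, if every student is ranked last by some rural college, every such mechanism produces $n(n-1)/2$ pairs with justified envy at some profile. Serial dictatorship never produces more, so this is the exact worst-case bound for hereditary constraints. For suitable colleges' preferences, lotteries over such mechanisms still produce $\Omega(n^2)$ pairs in expectation.

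## 1 Introduction

Many matching markets restrict how students may be distributed over colleges. Such a constraint is *hereditary* if removing students never destroys feasibility. When it is also M♮-convex, the Generalized Deferred Acceptance mechanism (GDA) is strategyproof and fair (Kojima et al., 2018), as well as weakly nonwasteful (Kimura et al., 2023). Without convexity, a fair and weakly nonwasteful matching still exists (Kamada and Kojima, 2017), but a strategyproof mechanism cannot always select one (Cho et al., 2022).

Kimura et al. (2023) respond with the Multi-Stage GDA (MS-GDA), which keeps strategyproofness and weak nonwastefulness. It serves students in batches along a master-list and respects colleges' preferences within each batch. In their experiments it becomes fairer as the constraint approaches an M♮-convex set. In the worst case, however, every batch has one student, and colleges' preferences are ignored.

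This leaves two questions. Can another mechanism with the same two properties give a better fairness guarantee? Does a small distance from M♮-convexity guarantee little envy?

We answer both in the negative. We use the running example of Kimura et al., regional quotas crossed by a quota on non-rural (here, *urban*) colleges, with all quotas equal to one. For $n\ge2$ students and $k\ge2n^2$ regions, we prove the following.

- A deterministic mechanism is strategyproof and weakly nonwasteful if and only if it has two phases. Students choose one at a time until the urban seat is taken. The remaining ordinary market is then cleared by a strategyproof and nonwasteful mechanism (Theorems 1 and 2).
- If every student is ranked last by some rural college, every such mechanism has a profile with $n(n-1)/2$ pairs with justified envy. This matches the guarantee of serial dictatorship and MS-GDA (Theorem 4).
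- For $n\ge8$ and suitable colleges' preferences, every lottery over such mechanisms has a profile with at least $n^2/128$ such pairs in expectation (Theorem 5).

At the profiles in the last two results, nobody finds an urban college acceptable. The mere possibility of applying for one seat forces the envy. If that seat may be wasted, a strategyproof mechanism with no envy exists.

**Related work.** The closest results are those of Cho et al. (2022, 2024), who show that strategyproofness and exact fairness are incompatible with weak nonwastefulness, and even with a weaker efficiency requirement. These results force one pair with justified envy. Cho et al. (2024) also show that full nonwastefulness can force a student to envy $n-1$ others. That argument does not involve incentives, so it cannot apply to weak nonwastefulness. Wakasugi et al. (2026) determine which of their relaxations of fairness and nonwastefulness a matching can always satisfy together, again without incentives. Kamada and Kojima (2018) show that, for their stability concept, a stable and strategyproof mechanism is guaranteed exactly when the regions form a hierarchy.

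Sequential dictatorships have been characterized for bundles (Pápai, 2001), multiple markets (Monte and Tumennasan, 2015), and roommates (Root and Ahn, 2020). These theorems assume Pareto efficiency or a full-range condition. They also assume group strategyproofness or *non-bossiness*, which forbids an agent to change the assignments of others without changing her own. Babaioff and Manaker Morag (2024) drop efficiency but require non-bossiness and neutrality. Deferred acceptance is both bossy and inefficient, so these assumptions would exclude from the start the mechanisms of interest here.

Our proof uses the standard device of menus (Barberà and Peleg, 1990). Passing a student's precedence along a chain of conflicts also appears in the two-agent analysis of Root and Ahn. The new ingredient is an induction over mechanisms that are only partly known to be weakly nonwasteful. It takes the place of non-bossiness.

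## 2 Model

There are $n\ge2$ students and a finite set $C$ of colleges. Each student has a strict preference over the colleges and being unmatched. Her *list* is the sequence of colleges that she prefers to being unmatched, best first. Each college accepts every student and ranks them strictly.

A *matching* gives each student a college on her list or nothing. A constraint is a set $F\subseteq\mathbf Z_+^C$, and a matching is *feasible* if its vector of enrollments lies in $F$. Let $e_c$ be the unit vector of college $c$, and let $e_0=0$.

**Definition 1 (heredity and M♮-convexity).** $F$ is *hereditary* if it is nonempty and $0\le\nu'\le\nu\in F$ implies $\nu'\in F$. It is *M♮-convex* if, whenever $\nu,\nu'\in F$ and $\nu_c>\nu'_c$, there is $c'\in\{0\}\cup\{b:\nu_b<\nu'_b\}$ with $\nu-e_c+e_{c'}\in F$ and $\nu'+e_c-e_{c'}\in F$.

**Definition 2 (weak nonwastefulness).** In a matching with enrollment vector $\nu$, a student *strongly claims* college $c$ if she prefers $c$ to her assignment and $\nu+e_c\in F$. The matching is *weakly nonwasteful* if there is no strong claim. It is *nonwasteful* if no single student can be feasibly moved to a college that she prefers.

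**Definition 3 (justified envy).** Student $s$ has *justified envy* toward $s'$ if $s$ prefers the college of $s'$ to her own assignment, and that college ranks $s$ above $s'$. We then call $(s,s')$ an *envy pair*. A matching is *fair* if it has no envy pair. It is *EF-$t$* if no student has justified envy toward more than $t$ others (Cho et al., 2024). It is *ER-$t$* if no student receives justified envy from more than $t$ others (Wakasugi et al., 2026).

**Definition 4 (strategyproofness).** A *mechanism* deterministically maps each profile of students' preferences to a feasible matching. It is *strategyproof* if no student can ever obtain a better assignment by misreporting.

The constraint and the colleges' preferences are fixed, and a mechanism may depend on them in any way.

**Example 1 (the constraint $F_k$).** There are $k\ge2$ regions. Region $x$ contains a rural college $r_x$ and an urban college $u_x$. Let

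$$F_k=\Big\{\nu:\ \nu_{r_x}+\nu_{u_x}\le1\text{ for every }x,\quad \sum_x\nu_{u_x}\le1\Big\}.$$

Two colleges *clash* if they lie in the same region or are both urban. In particular, each college clashes with itself. A matching is feasible exactly when no two students hold clashing colleges. A student strongly claims a preferred college exactly when it clashes with no occupied college, including her own.

$F_k$ is hereditary. It is not M♮-convex: for $x\ne y$, Definition 1 fails at $\nu=e_{r_x}+e_{u_y}$, $\nu'=e_{u_x}$, and $c=u_y$. However, $G\subseteq F_k\subseteq G'$, where

$$G'=\Big\{\nu:\nu_{r_x}\le1\text{ for every }x,\ \sum_x\nu_{u_x}\le1\Big\},\qquad G=\Big\{\nu\in G':\sum_x\nu_{u_x}=0\Big\}.$$

Both $G$ and $G'$ are hereditary and M♮-convex. Removing at most one student takes any vector of $G'$ into $G$. In this sense, $F_k$ is one seat away from M♮-convexity.

## 3 Existing Mechanisms

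### 3.1 Deferred Acceptance with the urban colleges closed

Under $F_k$, we can close the urban colleges and run Deferred Acceptance (Gale and Shapley, 1962) on the rural ones. This is an artificial-cap mechanism, and it is strategyproof and fair (Goto et al., 2017). Every rural college that a student prefers to her assignment is occupied. Thus all strong claims concern the single urban seat.

### 3.2 Serial Dictatorship and MS-GDA

Serial Dictatorship (SD) lets students choose in the order of a fixed master-list. Under every hereditary constraint it is strategyproof and nonwasteful (Goto et al., 2017). MS-GDA repeatedly chooses a number $d$ such that the residual feasible vectors of size at most $d$ form an M♮-convex set, and runs GDA on the next $d$ students. It is strategyproof and weakly nonwasteful (Kimura et al., 2023). In both mechanisms, justified envy can be directed only toward students earlier in the master-list. Hence both produce at most $n(n-1)/2$ envy pairs.

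Under $F_k$, the vectors in Example 1 force $d=1$ as long as the urban seat and two regions are free. Once the urban seat is taken, only individual capacities remain, and all remaining students can be served together.

## 4 New Characterization: Two-Phase Mechanisms

We show that this division into two phases is forced on every mechanism.

In the following procedure, the *history* records the students who have left so far, with their order, reports, and assignments. A college is *available* if it clashes with no college assigned so far.

**Mechanism 1 (two-phase mechanism for $F_k$).**

1. Every remaining student with no available college on her list leaves unmatched. If nobody remains, stop.
2. If an urban college has been assigned, match the remaining students by a *continuation* determined by the history, and stop.
3. Otherwise, a *picking rule*, which sees only the history, names a remaining student. She takes her best available college and leaves. Go to 1.

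In Step 2, the available colleges are rural and form an ordinary one-to-one market. A continuation is any strategyproof and nonwasteful rule for matching the remaining students to these colleges. It is defined on their reports that list at least one available college.

**Theorem 1.** *Every two-phase mechanism for $F_k$ is strategyproof and weakly nonwasteful.*

*Proof.* Any college that a student prefers to her assignment when she leaves in Step 1 or 3 is already unavailable. A student who reaches Step 2 cannot strongly claim an unavailable college, and the continuation leaves her no claim to an available one.

Now compare the runs in which a student tells the truth and lies. They agree until she leaves in one of them or Step 2 is executed. If she leaves in Step 1 after lying, she gains nothing. If she does so after telling the truth, no acceptable college is available then or later in the other run. If she is picked, she is picked in both runs, and the truth gives her the best available college. In the remaining case, the same strategyproof continuation is used in both runs. ∎

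**Theorem 2.** *Let $n\ge2$ and $k\ge2n^2$. Every strategyproof and weakly nonwasteful mechanism for $F_k$ is a two-phase mechanism.*

The difficulty is that third parties may influence who wins a contested college $r_o$. To exclude this, we let one contestant rank an urban college second. If she loses $r_o$, she takes the urban seat, and from the viewpoint of the third parties this looks like waste. Our induction hypothesis will say that such waste cannot occur. It must therefore cover mechanisms that are not known in advance to be weakly nonwasteful.

### 4.1 Schemes

Fix an integer $\ell\ge2$. We work with a nonempty set $N$ of students, a set $K$ of regions, and a set $Z\subseteq K$ of *spare* regions.

Each student has a set of *reports*. Every report carries a nonempty list of at most $\ell$ colleges from the regions in $K$, and several reports may carry the same list. Every list of length one or two is carried by a designated *plain* report, written $(a)$ or $(a,b)$. A report *mentions* $x$ if its list contains $r_x$ or $u_x$. Otherwise it *avoids* $x$.

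Given the reports of some or all students, suppose that $z\in Z$ is mentioned by student $h$ alone. Then:

- $h$ is *parked* at $z$ if her list begins with $r_z$;
- $h$ is *anchored* at $z$ if her report is the plain report $(r_z)$, or a plain report $(u,r_z)$ with $u$ an urban college outside $z$.

**Definition 5 (scheme).** A *scheme* consists of the above data, with $|Z|\ge\ell|N|$, and a map from report profiles to feasible matchings that is strategyproof with respect to the carried lists. At every profile it must satisfy:

- **(W1)** Nobody strongly claims a college $r_z$ with $z\in Z$.
- **(W2)** If some student is anchored or is assigned an urban college, nobody strongly claims any college.

A *context* for student $i$ is a collection $P$ of reports of all other students. Her *menu* $O_i(P)$ is the set of colleges that she can obtain against $P$. By strategyproofness, she receives the first college on her list that is in her menu, and nothing if there is none. We use this fact throughout without comment.

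Being parked or anchored *in a context* for $i$ does not restrict the report of $i$. Condition (W2), in contrast, concerns the whole profile.

**Theorem 3.** *Every scheme has the following properties.*

*(A) It has a dictator, that is, a student whose menu always contains all colleges of $K$.*

*(B) There is no strong claim at any profile.*

We begin with two lemmas that need no induction. The first produces smaller schemes.

**Lemma 1.** *In a scheme, let $\emptyset\ne T\subsetneq N$. Fix the reports of the students outside $T$, and let $o$ be a region that one of them mentions. Let $Z'$ be the set of spare regions that all of them avoid. Allow the members of $T$ either*

- *(type I) all reports that avoid $o$, or*
- *(type II) all reports that list some college outside $o$.*

*Suppose that the following hold at every resulting profile.*

- *(F1) No member of $T$ is assigned in region $o$.*
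- *(F2) If a member of $T$ is assigned an urban college or is anchored at a region of $Z'$, then the students outside $T$ occupy no college other than $r_o$.*

*Delete the colleges of $o$ from the lists of $T$, and keep as plain the plain reports that avoid $o$. Then the assignments of $T$ form a scheme with regions $K\setminus\{o\}$ and spare regions $Z'$.*

*Proof.* We have $|Z'|\ge|Z|-\ell|N\setminus T|\ge\ell|T|$. By (F1), assignments lie on the shortened lists, and strategyproofness is inherited. No student outside $T$ occupies a region of $Z'$, so (W1) is inherited.

If the premise of (W2) holds in the smaller scheme, it holds in the original one. By (F2), the students outside $T$ then hold nothing that clashes with a college outside $o$. A strong claim in the smaller scheme would therefore be one in the original scheme. ∎

**Lemma 2.** *In a scheme, let $i\ne h$ be students, let $R$ be the reports of the rest, and let $z\in Z$ be avoided by $R$. Let $u$ be an urban college outside $z$. Let $O$ and $O'$ be the menus of $i$ when $h$ reports $(r_z)$ and $(u,r_z)$, respectively.*

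*(a) If $u_z\in O'$, then $O'$ contains every college of $O$ outside $z$.*

*(b) If $u_z\in O$, then $u_z\in O'$.*

*Proof.* (a) Take $a\in O$ outside $z$, and let $i$ report $(a,u_z)$. If $h$ reports $(r_z)$, then $i$ gets $a$, and $h$ gets $r_z$ by (W1). So with the report $(u,r_z)$, student $h$ gets $u$ or $r_z$. Both clash with $u_z$. Hence $i$ does not get $u_z$, although it is in her menu, and she must get $a$.

(b) Let $i$ report $(u_z)$. Since $u_z\in O$, student $h$ cannot obtain $r_z$. She cannot obtain $u$ either. Otherwise, the report $(r_z,u)$ would give her $u$ and leave region $z$ empty, contrary to (W1). Thus $h$ is unmatched when she reports $(u,r_z)$. By (W1), region $z$ is then occupied, so $i$ gets $u_z$. ∎

### 4.2 Finding the dictator

We prove Theorem 3 by induction on $|N|$. In Sections 4.2 and 4.3, we fix a scheme and assume (A) and (B) for all schemes with fewer students. For $|N|=1$ this assumption is empty, and Lemmas 3–7 are vacuous.

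A *parking report* is one whose list begins with $r_z$ for some $z\in Z$. Suppose that $|N|\ge2$, that $h$ makes such a report $L$, and that all others avoid $z$. By (W1), $h$ would get $r_z$ by reporting $(r_z)$, so she gets it with $L$. By Lemma 1 (type I), the other students form a scheme. Let $\delta(h,L)$ be its dictator.

**Lemma 3.** *There is a student $i$ such that $\delta(h,L)=i$ for every $h\ne i$ and every parking report $L$ of $h$.*

*Proof.* For $|N|\le2$, every student has this property. Otherwise, choose distinct spare regions $x_h$ for $h\in N$, and write $\delta(h)=\delta(h,(r_{x_h}))$.

**Case $|N|\ge4$.** Let $h\ne g$ have parking reports $L$ and $L'$, each avoiding the region with which the other begins. Then

$$\delta(h,L)\ne g\ \text{ and }\ \delta(g,L')\ne h\quad\Longrightarrow\quad\delta(h,L)=\delta(g,L').\tag{1}$$

Indeed, let everyone else report $(r_c)$, where $c$ is avoided by $L$ and $L'$. Both dictators then receive $r_c$.

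If $h\mapsto\delta(h)$ were injective, (1) would give $\delta(h)=g$ or $\delta(g)=h$ for every pair $\{h,g\}$. This is impossible because $\binom{|N|}2>|N|$. So $\delta(h_1)=\delta(h_2)=i$ for some $h_1\ne h_2$ and some $i$. For $g\notin\{i,h_1,h_2\}$, one of $h_1,h_2$ differs from $\delta(g)$, and (1) gives $\delta(g)=i$.

Now take $h\ne i$ and a parking report $L$, and choose $g\notin\{i,h,\delta(h,L)\}$. If $L$ avoids all the chosen regions, comparing it with the report $(r_{x_g})$ of $g$ in (1) gives $\delta(h,L)=i$. In general, since $|Z|>|N|+\ell$, there is a spare region $c$ that is avoided by $L$ and is not among the chosen regions. We have just shown that $\delta(g,(r_c))=i$. So (1) again gives $\delta(h,L)=i$.

**Case $|N|=3$.** We first prove the following claim for any labeling $N=\{i,j,l\}$.

*Claim.* Let $c\in Z$ and $\delta(j,(r_c))=i$. Suppose that $\delta(l,L)=i$ for one parking report $L$ of the form $(r_x)$ or $(r_x,r_w)$ that avoids $c$. Then the same holds for every parking report of $l$ that avoids $c$.

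Let $j$ report $(r_c)$. Call a report of $l$ that avoids $c$ *winning* if it puts $r_c$ in the menu of $i$. A parking report $L$ avoiding $c$ is winning exactly when $\delta(l,L)=i$.

Fix a spare $z\ne c$, and let $i$ report $(r_c,u_z)$. Since $\delta(j,(r_c))=i$, she gets $r_c$ if the report of $l$ is winning, and $u_z$ otherwise. We make two observations.

- Suppose that $(r_z)$, or some $(r_z,b)$ with $b$ outside $z$, is winning. By (W1), $l$ gets $r_z$ with this report, and hence with every report beginning with $r_z$. So all such reports that avoid $c$ are winning.
- Suppose that $(r_x)$ is winning for a spare $x\notin\{c,z\}$. Take a spare $y\notin\{c,x,z\}$. Since $u_x$ is in the menu of $i$ whenever $l$ avoids $c$, Lemma 2(a) shows that $(u_y,r_x)$ is winning. With this report $l$ is anchored, so she gets $u_y$ by (W2). With the report $(r_z,u_y)$ she therefore gets a college that clashes with $u_z$. Thus $(r_z,u_y)$ is winning, and so is $(r_z)$ by the first observation.

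Since $z$ was arbitrary, the two observations prove the claim.

Suppose that $\delta(j)=\delta(l)=i$ for some labeling. The claim, with $j$ and $l$ exchanged, gives $\delta(j,(r_c))=i$ for every spare $c\ne x_l$. Given a parking report $L$ of $l$, choose such a $c$ avoided by $L$. The claim then gives $\delta(l,L)=i$. The argument for $j$ is symmetric.

Otherwise $\delta$ is injective and has no fixed point, so we may assume that $\delta(1)=2$, $\delta(2)=3$, and $\delta(3)=1$. Take two further spare regions $o,w$. For $L\in\{(r_o,r_w),(r_w)\}$ we have $\delta(h,L)=\delta(h)$ for every $h$. For instance, $\delta(2,L)=1$ and $\delta(3)=1$ would give $\delta(2)=1$ by the claim.

Let all three students report $(r_o,r_w)$. By (W1), someone gets $r_w$, and by cyclic symmetry we may take her to be student 3. She keeps $r_w$ after switching to $(r_w)$. Now $r_w$ is in the menu of student 2, because $\delta(1,(r_o,r_w))=2$. Since student 2 does not get $r_w$, she gets $r_o$, and she keeps it after switching to $(r_o)$. So student 1 cannot obtain $r_o$ against the reports $(r_o)$ and $(r_w)$. This contradicts $\delta(3,(r_w))=1$. ∎

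From now on, $i$ denotes the student given by Lemma 3. If $|N|=2$, we choose her more carefully. For each $y\in Z$, (W1) shows that someone gets $r_y$ when both students report $(r_y)$. Since $|Z|\ge4$, we can let $i$ be a student who does so for at least two spare regions.

Contexts are now contexts for $i$, and $O=O_i$. We write $(L,R)$ for a context in which a specified student reports $L$ and the rest report $R$. Lemma 3 says:

**(P)** If some student is parked at $z$ in a context $P$, then $O(P)$ contains every college outside $z$.

### 4.3 The menu of the dictator

The next lemma is where the induction hypothesis (B) controls the influence of third parties.

**Lemma 4.** *Let $o\in K$, and partition $N\setminus\{i\}$ into $J$ and $T\ne\emptyset$. Fix reports for $J$ whose lists lie in region $o$. Allow $T$ the reports of type I, or those of type II. Suppose that every resulting context $P$ satisfies the following.*

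1. *$O(P)$ contains all urban colleges outside $o$.*
2. *When $i$ ranks $r_o$ first, no member of $T$ is assigned in region $o$.*
3. *If a member of $T$ is anchored in $P$ at a region other than $o$, then $r_o\in O(P)$.*

*Then $r_o\in O(P)$ for every resulting context $P$.*

*Proof.* Suppose that $r_o\notin O(P^*)$ for one such context. Take any $l\in T$. Let $b$ be the first college outside $o$ on her list in $P^*$, and let $x$ be its region. Every college that clashes with $b$ also clashes with $u_x$.

Fix the report $(r_o,u_x)$ for $i$. By condition 1, she gets $r_o$ or $u_x$ in every resulting context. Condition 2 gives (F1). If a member of $T$ is assigned an urban college, then $i$ must get $r_o$. If a member of $T$ is anchored at a region of $Z'$, then $i$ gets $r_o$ by condition 3. In both cases $J$ is unmatched, so (F2) holds.

By Lemma 1, $T$ forms a smaller scheme, and (B) applies to it. At $P^*$, the college $b$ is the first choice of $l$ in this scheme. So some member of $T$, possibly $l$ herself, holds a college that clashes with $b$. But $i$ holds $u_x$ at $P^*$, which is infeasible. ∎

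**Lemma 5.** *Let $|N|\ge3$. If a student $j$ reports $(r_y)$ and is parked at $y$ in a context $P$, then $r_y\in O(P)$.*

*Proof.* Apply Lemma 4 with $o=y$, $J=\{j\}$, and reports of type I. Condition 1 follows from (P), and condition 2 is immediate.

For condition 3, let $h\in T$ be anchored at $z$. If she reports $(r_z)$, use (P). If she reports $(u,r_z)$, then $u_z$ is in the menu by condition 1. Moreover, by (P), $r_y$ is in the menu once she switches to $(r_z)$. Lemma 2(a) completes the proof. ∎

**Lemma 6.** *If $j$ is anchored in a context and $i$ ranks an urban college first, then no student other than $i$ and $j$ is assigned an urban college.*

*Proof.* We first show that the menu of $i$ contains all colleges whenever two students $h$ and $j$ are anchored in the context, say at $z$ and $z'$.

Suppose that $h$ reports $(r_z)$. By (P), the menu contains everything outside $z$, including $u_{z'}$. It also contains everything outside $z'$. This follows from (P) if $j$ reports $(r_{z'})$, and from (P) and Lemma 2(a) otherwise. So the menu contains all colleges. The case in which $j$ reports $(r_{z'})$ is symmetric.

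Suppose that both reports have length two. The menu contains all colleges once $h$ switches to $(r_z)$. By Lemma 2(b) and (a), the original menu contains everything outside $z$. By symmetry, it contains everything outside $z'$.

Now suppose that, in the situation of the lemma, a third student $h$ is assigned an urban college $u$. She keeps it after switching to $(u,r_z)$, where $z$ is a spare region avoided by the context. Both $h$ and $j$ are then anchored in the context. So $i$ also gets an urban college, which is infeasible. ∎

**Lemma 7.** *If a student is anchored at $z$ in a context $P$, then $O(P)$ contains every college other than possibly $r_z$.*

*Proof.* Call this student $j$, and let $R$ be the reports of the students other than $i$ and $j$. By (P) and Lemma 2, it suffices to prove that $u_z\in O((r_z),R)$.

Choose distinct spare regions $y,w\ne z$, avoided by $R$, such that $r_y\in O((r_y),R)$. This is possible by Lemma 5 if $|N|\ge3$, and by the choice of $i$ if $|N|=2$. It follows that $j$ cannot obtain $r_y$ when $i$ ranks it first. We keep $R$ fixed throughout.

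*Step 1: $r_y\in O((u_y,r_w),R)$.* Suppose not. When $i$ reports $(r_y)$ and $j$ reports $(u_y,r_w)$, student $i$ is unmatched, so $j$ gets $u_y$ by (W1). Then $j$ also gets $u_y$ with the report $L=(r_y,u_y)$, and hence $r_y\notin O(L,R)$. On the other hand, $u_z\in O(L,R)$ by (P). So when $i$ reports $(r_y,u_z)$ and $j$ reports $L$, student $i$ gets $u_z$ and $j$ is unmatched. Region $y$ is empty, contrary to (W1).

*Step 2: $u_z\in O((u_y,r_w),R)$.* Suppose not. Let $i$ report $(u_z,r_y)$ and $j$ report $(u_y,r_w)$. By Step 1, $i$ gets $r_y$, so $j$ does not get $u_y$. By Lemma 6, no urban college is occupied. Region $z$ is empty, so $i$ strongly claims $u_z$. Since $j$ is anchored at $w$, this contradicts (W2).

*Step 3.* Let $i$ report $(u_z,r_w)$. By Step 2, $j$ cannot obtain $u_y$. Suppose that she can obtain $r_z$. Then she gets it by reporting $(u_y,r_z)$, and $i$ does not get $u_z$. In the context, $j$ is anchored at $z$, so by Lemma 6 no urban college is occupied. Region $y$ is empty, so $j$ strongly claims $u_y$. Since $i$ is anchored at $w$, this contradicts (W2).

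Hence $j$ is unmatched when she reports $(r_z)$. By (W1), $i$ then gets $u_z$. ∎

**Lemma 8.** *For every context $P$, the menu $O(P)$ contains all urban colleges.*

*Proof.* Take $x\in K$ and a spare region $v\ne x$ avoided by $P$. Let $i$ report $(u_x,r_v)$.

Against this report, no other student is assigned an urban college $u$ in any context. Indeed, such a student would keep $u$ after switching to $(u,r_z)$, with $z$ a spare region avoided by that context. Lemma 7 would then give $u_x$ to $i$, which is infeasible.

Suppose that $i$ does not get $u_x$ at $P$. Then no urban college is occupied. Since $i$ is anchored, (W2) shows that some student $j$ holds $r_x$. Take a spare region $y\ne v$ avoided by $P$, and let $j$ switch to $(u_y,r_x)$. She cannot get $u_y$, so she keeps $r_x$. No urban college is occupied and region $y$ is empty, so she strongly claims $u_y$. Since $i$ is still anchored, this contradicts (W2). ∎

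*Proof of Theorem 3.* **(A)** By Lemma 8, only rural colleges remain. Suppose that $r_o\notin O(P)$ for some context $P$. Let $J$ be the set of students in $P$ whose lists lie in region $o$, and choose $P$ so that $|J|$ is as large as possible. Let $T=N\setminus(J\cup\{i\})$.

Suppose first that $T\ne\emptyset$. We apply Lemma 4 with reports of type II. Conditions 1 and 3 follow from Lemmas 8 and 7. For condition 2, suppose that a member of $T$ gets a college $b$ of region $o$ while $i$ ranks $r_o$ first. She keeps $b$ after switching to $(b)$. This gives a context with a larger set $J$ in which $i$ cannot obtain $r_o$, contrary to the choice of $P$. So Lemma 4 gives $r_o\in O(P)$, a contradiction.

Suppose next that $T=\emptyset$. Take a spare $y\ne o$. With the report $(r_o,u_y)$, student $i$ gets $u_y$. By (W2), another student $j$ holds $r_o$. If $|N|=1$, this is already a contradiction. Otherwise, take a spare $w\notin\{o,y\}$. Student $j$ keeps $r_o$ after switching to $L=(r_o,u_w)$, so $r_o$ is still not in the menu of $i$.

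Now let $i$ report $(r_o,u_o)$. Against $L$ she gets $u_o$, so $j$ is unmatched and cannot obtain $u_w$. But if $j$ reports $(u_w,r_y)$, she is anchored. Then $i$ gets $r_o$ by Lemma 7, all students other than $i$ and $j$ are unmatched, and $j$ gets $u_w$ by (W2). This contradiction proves (A).

**(B)** At any profile, $i$ gets her first choice. If it is urban, (W2) applies. Otherwise it is some $r_o$. Let $T$ be the set of other students who list a college outside $o$. The students outside $T$ have no strong claim, and nobody strongly claims a college of $o$.

If $T\ne\emptyset$, fix the reports outside $T$. By (A), $i$ holds $r_o$ whatever $T$ reports, so Lemma 1 applies with reports of type II. By (B) for the smaller scheme, no member of $T$ strongly claims a college outside $o$. ∎

### 4.4 From schemes to arbitrary preferences

Schemes have bounded lists, whereas Theorem 2 allows all preferences. The *head* of a list consists of its first $n$ rural and first $n$ urban colleges (all of them if there are fewer), in their original order.

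*Proof of Theorem 2.* Let $\varphi$ be strategyproof and weakly nonwasteful. For a set $A$ of students, let $D_A$ be the set of profiles in which the students outside $A$ list at most two colleges. We show by induction on $|A|$ that $\varphi$ is a two-phase mechanism on $D_A$. Taking $A$ to be the set of all students proves the theorem.

*On $D_A$, every assigned college lies in the head of the student's list.* If a student holds a rural college outside her head, she prefers $n$ other rural colleges. One of them lies in an empty region, so she has a strong claim, which is impossible.

Suppose that a student $s$ holds an urban college $u_x$ outside her head. Then $s\in A$. She also gets $u_x$ by listing it alone, and that profile lies in $D_{A\setminus\{s\}}$. By induction, she is picked there at a time when the urban seat is free and at most $n-1$ regions are occupied. One of the $n$ urban colleges in her head, say $u_y$, is available at that time. Listing $u_y$ alone leads to the same history and gives her $u_y$. This contradicts strategyproofness.

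*Construction of the picking rule.* Consider a history reached just after Step 1, with a nonempty set $N$ of remaining students. The profiles leading to it are those in which the departed students make their recorded reports and each member of $N$ lists some available college. Assume, by induction along the history, that at all these profiles $\varphi$ gives the departed students their recorded assignments.

Suppose that no urban college has been assigned. Let $K=Z$ be the set of empty regions, and let $\ell=2n$. Then

$$|Z|\ge2n^2-(n-|N|)\ge\ell|N|.$$

Let each report of a member of $N$ carry the available colleges of its head. At most $n-1$ rural and $n-1$ urban colleges are unavailable, so the carried list begins with her best available college. For each list of one or two available colleges, designate a preference with exactly that list as plain.

Since $\varphi$ assigns only from heads, its restriction to $N$ respects the carried lists. It is strategyproof and has no strong claims, so it is a scheme. Let the picking rule name its dictator, who exists by Theorem 3. At all profiles leading to the history, $\varphi$ gives her the best available college. Students who then leave in Step 1 are unmatched under $\varphi$ by feasibility. This maintains the induction along the history.

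Finally, suppose that an urban college has been assigned. Take the restriction of $\varphi$ to $N$ as the continuation. It is strategyproof. Distinct available colleges do not clash, so weak nonwastefulness of $\varphi$ makes it nonwasteful. ∎

## 5 Evaluation of Fairness

The characterization determines the best possible fairness guarantee.

**Theorem 4.** *Let $n\ge2$ and $k\ge2n^2$, and suppose that every student is ranked last by some rural college. For every strategyproof and weakly nonwasteful mechanism for $F_k$, there is a profile at which nobody lists an urban college and the outcome*

- *has $n(n-1)/2$ envy pairs,*
- *has $n-1$ students with justified envy, and*
- *is neither EF-$(n-2)$ nor ER-$(n-2)$.*

*Proof.* For each student $s$, let $b_s$ be a rural college that ranks her last. These colleges are distinct. By Theorem 2, the mechanism has a picking rule.

Define $s_1,\dots,s_n$ and their reports recursively. Let $s_t$ be the student named when $s_1,\dots,s_{t-1}$ have been picked and nobody has left unmatched. Give her the list $(b_{s_1},\dots,b_{s_t})$.

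At this profile, $b_s$ stays available until $s$ is picked. So nobody leaves unmatched, and $s_t$ receives $b_{s_t}$. She has justified envy toward exactly $s_1,\dots,s_{t-1}$. All three statements follow. ∎

By Section 3.2, SD and MS-GDA never produce more than $n(n-1)/2$ envy pairs. Hence, in the worst case over hereditary constraints, they are exactly optimal among strategyproof and weakly nonwasteful mechanisms. This remains true among constraints that are one seat away from M♮-convexity.

The assumption on colleges' preferences is mild. If their rankings are independent and uniformly random, it fails with probability at most $n(1-1/n)^k\le ne^{-2n}$. The theorem also applies to any hereditary constraint whose restriction to some $2k$ colleges is $F_k$, since we may consider only profiles that list those colleges.

The profile in Theorem 4 depends on the mechanism. The next result uses one distribution for all mechanisms, so the averaging argument of Yao (1977) extends it to lotteries.

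**Theorem 5.** *Let $n\ge8$, $k\ge2n^2$, and $t=\lfloor n/8\rfloor$. Suppose that $t$ rural colleges share one ranking of the students, and $t$ others share the reverse ranking. Let each student independently list exactly these $2t$ colleges in uniformly random order. Then every strategyproof and weakly nonwasteful mechanism for $F_k$ produces at least $n^2/128$ envy pairs in expectation. Consequently, every lottery over such mechanisms produces at least $n^2/128$ envy pairs in expectation at some fixed profile.*

*Proof.* By Theorem 2, exactly $2t$ students are picked, and the others leave unmatched afterward. For $0\le p<t$, condition on the history after $p$ picks, and let $s$ be the next student named. Her ranking is independent of this history, so her college is uniform among the $2t-p$ remaining ones.

One of the two rankings places at least $(n-1)/2$ students above $s$, and at least $t-p$ colleges with that ranking remain. She takes one of them with probability at least $(t-p)/(2t)$. In that event, at least $(n-1)/2-(2t-1)\ge n/4$ students who end up unmatched have justified envy toward her. The expected number of envy pairs is therefore at least

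$$\frac n4\sum_{p=0}^{t-1}\frac{t-p}{2t}=\frac{n(t+1)}{16}\ge\frac{n^2}{128}.$$

Averaging over the lottery gives the last statement. ∎

## 6 Conclusions and Future Works

For unit regional quotas crossed by a unit urban quota, with at least $2n^2$ regions, we determined all deterministic, strategyproof, and weakly nonwasteful mechanisms. Each has the form that MS-GDA takes in this market: students are served one at a time until the urban seat is taken. The best worst-case guarantee under hereditary constraints is therefore exactly $n(n-1)/2$ envy pairs, and being one seat away from M♮-convexity does not improve it. In the same market, wasting one seat removes all envy.

Our proofs use unit quotas and many more regions than students. They do not cover the large, loosely binding quotas in the experiments of Kimura et al. (2023), and they do not conflict with those experiments. We leave open the exact guarantee for larger quotas and for a fixed number of colleges. We also leave open randomized mechanisms that are strategyproof only in expectation.

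## References

- M. Babaioff and N. Manaker Morag. On truthful mechanisms without Pareto-efficiency: Characterizations and fairness. arXiv:2411.11131, 2024.
- S. Barberà and B. Peleg. Strategy-proof voting schemes with continuous preferences. *Social Choice and Welfare*, 7, 1990.
- S.-H. Cho, M. Koshimura, P. Mandal, K. Yahiro, and M. Yokoo. Impossibility of weakly stable and strategy-proof mechanism. *Economics Letters*, 217, 2022.
- S.-H. Cho, K. Kimura, K. Liu, K.-g. Liu, Z. Liu, Z. Sun, K. Yahiro, and M. Yokoo. Fairness and efficiency trade-off in two-sided matching. In *AAMAS*, 2024. arXiv:2402.01084.
- D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 69, 1962.
- M. Goto, F. Kojima, R. Kurata, A. Tamura, and M. Yokoo. Designing matching mechanisms under general distributional constraints. *American Economic Journal: Microeconomics*, 9, 2017.
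- Y. Kamada and F. Kojima. Stability concepts in matching under distributional constraints. *Journal of Economic Theory*, 168, 2017.
- Y. Kamada and F. Kojima. Stability and strategy-proofness for matching with constraints: A necessary and sufficient condition. *Theoretical Economics*, 13, 2018.
- K. Kimura, K.-g. Liu, Z. Sun, K. Yahiro, and M. Yokoo. Multi-stage generalized deferred acceptance mechanism: Strategyproof mechanism for handling general hereditary constraints. arXiv:2309.10968, 2023.
- F. Kojima, A. Tamura, and M. Yokoo. Designing matching mechanisms under constraints: An approach from discrete convex analysis. *Journal of Economic Theory*, 176, 2018.
- D. Monte and N. Tumennasan. Centralized allocation in multiple markets. *Journal of Mathematical Economics*, 61, 2015.
- S. Pápai. Strategyproof and nonbossy multiple assignments. *Journal of Public Economic Theory*, 3, 2001.
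- J. Root and D. S. Ahn. Incentives and efficiency in constrained allocation mechanisms. arXiv:2006.06776, 2020.
- T. Wakasugi, Z. Sun, K. Kimura, and M. Yokoo. Compatible $k$-relaxations of fairness and non-wastefulness under hereditary constraints. arXiv:2605.00134, 2026.
- A. C.-C. Yao. Probabilistic computations: Toward a unified measure of complexity. In *FOCS*, 1977.
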